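# When are Kronecker lower bounds on the $p$-radius exact?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ogura, Preciado and Jungers bounded the $p$-radius of a finite family of real matrices from below by the spectral radius of a Kronecker-weighted average. This paper asks when weights of some finite size make the bound exact. Let $p$ be odd, and consider an irreducible family in which some product has a simple dominant eigenvalue. We prove that exact weights exist if and only if the family has a multicone, that is, finitely many pointed cones that the matrices map into one another up to sign. If the family is also invertible and strongly irreducible, the least size of exact weights is the maximal rank of a sign matrix of leading eigenvectors. For $p=1$ and any irreducible invertible family, exact weights exist if and only if Kronecker multiplication by suitable orthogonal matrices produces a multicone. A Markovian version of the first result is also given.

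## 1. Introduction

Let $\mathcal M=\{A_1,\dots,A_N\}$ be an indexed family of real $n\times n$ matrices. For a word $w=i_1\cdots i_k$ of length $|w|=k$, write $A_w=A_{i_1}\cdots A_{i_k}$. The *$p$-radius* of $\mathcal M$ is
$$
\rho_p(\mathcal M)=\lim_{k\to\infty}\Big(N^{-k}\sum_{|w|=k}\|A_w\|^p\Big)^{1/(pk)} .
$$
It goes back to Jia [2] and Wang [3], and it governs both the $L^p$ regularity of refinable functions and the mean stability of randomly switched linear systems. In this paper $p$ is a positive integer.

If $p$ is even, or if $\mathcal M$ has an invariant proper cone, then $\rho_p^p$ is the spectral radius of $N^{-1}\sum_i A_i^{\otimes p}$ [4]. The approximation schemes of [5, 6, 7] apply more widely, but in general they reach $\rho_p$ only in a limit. Ogura, Preciado and Jungers [1] instead inserted real $m\times m$ weights $\mathcal W=\{W_1,\dots,W_N\}$ into the formula. With $\rho_\infty$ denoting the joint spectral radius, put
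$$
\lambda_{\mathcal W}(\mathcal M)=\rho\Big(\frac1N\sum_{i=1}^N W_i\otimes A_i\Big),\qquad
\ell_m(\mathcal M)=\sup\{\lambda_{\mathcal W}(\mathcal M):\rho_\infty(\mathcal W)\le 1\}.
$$
They proved that $\ell_1\le\ell_2\le\dots\le\rho_1$. Applied to $\mathcal M^{\otimes p}=\{A_i^{\otimes p}\}$, this gives lower bounds on $\rho_p^p$. They also found two families, made of multiples of rotations, for which $\ell_2=\rho_1$.

Weights can therefore give an exact formula for families with no invariant cone. We ask which families admit such a formula, and how large the weights must be. That is, we study
$$
m_p(\mathcal M)=\min\{m:\ell_m(\mathcal M^{\otimes p})=\rho_p(\mathcal M)^p\}\in\{1,2,\dots,\infty\}.
$$
The closest earlier result is due to Protasov [8]: an irreducible family has an invariant cone exactly when $\rho_1$ is an eigenvalue of its mean matrix. This concerns the weights $W_i=1$. For general weights, the difficulty is to eliminate the unknown family $\mathcal W$, which can be singular and of any size.

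In this paper we prove the following for irreducible families. A family is called *proximal* if one of its products has a simple dominant eigenvalue.

- For a proximal family and odd $p$, we have $m_p<\infty$ if and only if the family has a multicone (Theorem 8).
- If the family is also invertible and strongly irreducible, then $m_p$ is the maximal rank of a sign matrix of leading eigenvectors. For $n=2$ it is also the least number of cones in a multicone (Theorem 9).
- For an invertible family, proximal or not, $m_1<\infty$ if and only if $\{O_i\otimes A_i\}$ has a multicone for some orthogonal matrices $O_i$. Under strong irreducibility, this forces a Kronecker factorization of the $A_i$ themselves (Theorem 15).

Versions of multicones appear in [7, 9, 10] and, under the name of path-complete positivity, in [11]. Their sufficiency for exactness is easy, and the contribution of this paper lies in the converse statements.

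The paper is arranged as follows. Section 2 gives general conditions for exactness. Sections 3 and 4 treat proximal and invertible families, and Section 5 treats Markovian switching.

We use the following notation. The empty word has product $I$, and $\mathcal W\otimes\mathcal M=\{W_i\otimes A_i\}$. We write $f\lesssim g$ if $0\le f\le cg$ with $c$ independent of the word, and $f\asymp g$ if also $g\lesssim f$. A family is *invertible* or *orthogonal* if all its members are, and *product bounded* if its products form a bounded set. It is *irreducible* if it is nonzero and has no nontrivial invariant real subspace. It is *strongly irreducible* if, in addition, no finite union of nontrivial subspaces is invariant. A matrix is *proximal* if it has a simple nonzero eigenvalue whose modulus exceeds that of all the others, and the corresponding eigenvectors are called *leading*. A real function on words is *rational* if it has the form $g(w)=u^\top C_wv$ for some family $\mathcal C$ and vectors $u,v$.

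The main known results that we need are collected here.

**Proposition 1.**

1. *If $\mathcal M$ is irreducible, then $\rho_p>0$, and there is an ergodic shift-invariant probability measure $\mu$ on $\{1,\dots,N\}^{\mathbb N}$ whose values on cylinders satisfy $\mu[w]\asymp (N\rho_p^p)^{-|w|}\|A_w\|^p$* [12, Proposition 1.2].
2. *If $\mathcal W$ is irreducible and $\rho_\infty(\mathcal W)\le1$, then all $W_i$ are nonexpansive in a common norm* [13, Chapter 2].
3. *A nonempty compact matrix semigroup $\mathcal T$ contains an idempotent $E$ such that $E\mathcal TE$ is a group with identity $E$* [14]. *In particular, a compact semigroup of real invertible matrices is a group, and hence is orthogonal in a suitable basis.*
4. *A function $g$ is rational if and only if the matrix $[g(ab)]_{a,b}$, indexed by words, has finite rank $d$. In that case $g(w)=u^\top C_wv$ with $\mathcal C$ of size $d$, where the vectors $C_bv$ span $\mathbb R^d$ and so do the vectors $C_a^\top u$* [15, Chapter 2]. *Hence $\|C_w\|\lesssim\max_{a,b\in J}|g(awb)|$ for a finite set $J$ of words.*

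**Remark 2.** If $\mathcal M$ is block triangular, then $\ell_m$ is the maximum of its values on the diagonal blocks. The same is true of $\rho_1$ [12, Theorem 1.7]. Thus $m_1(\mathcal M)$ is the least value of $m_1$ among the diagonal blocks of maximal $1$-radius. Since also $m_p(\mathcal M)=m_1(\mathcal M^{\otimes p})$, the general problem reduces to irreducible families.

**Remark 3.** The paper [1] also considers $\ell_m^{(q)}=\ell_m(\{A_c\}_{|c|=q})^{1/q}$. These bounds are exact for no additional families. Indeed, let $\{V(c)\}_{|c|=q}$ be admissible weights. On the direct sum of copies $e_b\otimes\mathbb R^m$ indexed by the words with $|b|<q$, define
$$
W_i(e_b\otimes\psi)=\begin{cases}e_{ib}\otimes\psi,&|b|<q-1,\\ e_\emptyset\otimes V(ib)\psi,&|b|=q-1.\end{cases}
$$
Then $\rho_\infty(\mathcal W)\le1$, and for $|c|=q$ the product $W_c$ acts on $e_\emptyset\otimes\mathbb R^m$ as $V(c)$. Hence $\ell_m^{(q)}\le\ell_{m(1+N+\dots+N^{q-1})}$.

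## 2. Exact weights

This section gives a geometric sufficient condition for exactness, and then shows that exactness constrains every individual product. We begin with two elementary facts.

**Lemma 4.** *Let $\mathcal M$ be irreducible.*

1. *Let $\mathcal W$ be real, product bounded and of size $m$. If there are vectors $u,v$ and nonzero vectors $x,y$ such that $u^\top(W_w\otimes A_w^{\otimes p})v\ge|y^\top A_wx|^p$ for all $w$, then $m_p\le m$.*
2. *If a rank-one matrix is a limit of scalar multiples of products, then $\mathcal M$ is proximal.*

*Proof.* By irreducibility, the vectors $A_bx$ span $\mathbb R^n$, and so do the vectors $A_a^\top y$. Hence $\|A_w\|^p\lesssim\sum_{a,b\in J}|y^\top A_{awb}x|^p$ for a finite set $J$. With $T=\sum_iW_i\otimes A_i^{\otimes p}$, this gives
$$
\sum_{|w|=k}\|A_w\|^p\lesssim\sum_{a,b\in J}\|T^{k+|a|+|b|}\|.
$$
Therefore $\rho(T)\ge N\rho_p^p$, which proves the first claim.

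For the second, let $t_kA_{w_k}\to xy^\top\ne0$, and choose $a$ with $y^\top A_ax\ne0$. The limit $xy^\top A_a$ of $t_kA_{w_ka}$ is proximal, and proximality is an open condition. ∎

**Definition 5.** A *cone* is a nonzero closed convex cone that contains no line. Its interior may be empty. A *multicone* for $\mathcal M$ is a nonempty collection of cones $K_1,\dots,K_k$ such that, for all $i$ and $s$,
$$
A_iK_s\subset\epsilon(i,s)K_{\tau(i,s)}
$$
for some sign $\epsilon(i,s)$ and some index $\tau(i,s)$. We denote the least possible $k$ by $\kappa(\mathcal M)$, with $\kappa=\infty$ if there is no multicone.

**Proposition 6.** *Let $\mathcal M$ be irreducible. Then $m_p\le\kappa$ for every odd $p$. Moreover, $m_1<\infty$ whenever $\mathcal O\otimes\mathcal M$ has a multicone for some orthogonal family $\mathcal O$.*

*Proof.* Given a multicone with $k$ cones, define product bounded weights of size $k$ by $W_ie_s=\epsilon(i,s)e_{\tau(i,s)}$. Choose a nonzero $x\in K_1$ and vectors $y_s$ such that $y_s^\top\zeta\ge\|\zeta\|$ on $K_s$. Put $u=\sum_se_s\otimes y_s^{\otimes p}$ and $v=e_1\otimes x^{\otimes p}$. If $W_we_1=\epsilon e_t$, then $\epsilon A_wx\in K_t$. Since $p$ is odd,
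$$
u^\top(W_w\otimes A_w^{\otimes p})v=(\epsilon\, y_t^\top A_wx)^p\ge\|A_wx\|^p,
$$
and Lemma 4 applies.

The same construction for $\mathcal O\otimes\mathcal M$ gives $u^\top(W_w\otimes O_w\otimes A_w)v\ge\|(I\otimes A_w)x\|\ge\|A_wx'\|$, where $x'\in\mathbb R^n$ is a nonzero block of $x$. Lemma 4 now applies to the weights $\mathcal W\otimes\mathcal O$. ∎

We call a product bounded family $\mathcal W$, real or complex, *matched* to $(\mathcal M,p)$ if there are vectors $u,v$ such that
$$
u^\top(W_w\otimes A_w^{\otimes p})v\asymp\|A_w\|^p. \tag{1}
$$
In particular, the left side must be real and nonnegative. The next statement is a weighted analogue of Protasov's criterion [8].

**Proposition 7.** *Let $\mathcal M$ be irreducible. Then $m_p\le m$ if and only if $\omega\mathcal W$ is matched for some real family $\mathcal W$ of size at most $m$ and some $\omega\in\mathbb C$ with $|\omega|=1$. In that case there is also a real irreducible matched family, of some size, with real vectors $u,v$.*

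*Proof.* Sufficiency follows by summing (1) over the words of length $k$. For necessity, scale $\mathcal M$ so that $N\rho_p^p=1$.

We first show that the supremum defining $\ell_m$ is attained. Put each family of a maximizing sequence in block triangular form, and keep an irreducible diagonal block that gives the same bound. By Proposition 1(2) and John's ellipsoid theorem, a change of basis makes all products of this block have norm at most $\sqrt m$. A subsequence then converges to a product bounded family $\mathcal W$ of size at most $m$, for which $T=\sum_iW_i\otimes A_i^{\otimes p}$ has spectral radius $1$.

Choose $\omega$ of modulus one so that $\omega T$ has the eigenvalue $1$. By Proposition 1(1),
$$
\|T^k\|\lesssim\sum_{|w|=k}\mu[w]=1,
$$
so this eigenvalue is semisimple. Hence it has left and right eigenvectors $u,v$ with $u^\top v=1$. The function $g(w)=\omega^{|w|}u^\top(W_w\otimes A_w^{\otimes p})v$ satisfies
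$$
\sum_ig(wi)=g(w)=\sum_ig(iw),\qquad g(\emptyset)=1,\qquad |g(w)|\lesssim\mu[w].
$$
For small $\delta>0$, the functions $\mu+\delta\operatorname{Re}g$ and $\mu+\delta\operatorname{Im}g$ therefore define shift-invariant positive measures that are absolutely continuous with respect to $\mu$. By ergodicity they are multiples of $\mu$. Thus $g(w)=\mu[w]\asymp\|A_w\|^p$, and $\omega\mathcal W$ is matched.

For the last claim, let $R$ be a planar rotation with eigenvalue $\omega$. The real weights $R\otimes W_i$ give the matrix $R\otimes T$, which has the eigenvalue $1$. Keep an irreducible diagonal block of these weights for which $1$ is still an eigenvalue, and repeat the previous paragraph with $\omega=1$. ∎

## 3. The proximal case

For proximal families the sufficient condition of Proposition 6 is also necessary.

**Theorem 8.** *Let $\mathcal M$ be irreducible and proximal, and let $p$ be odd. The following are equivalent.*

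- (a) *$m_p(\mathcal M)<\infty$.*
- (b) *Some rational function $g$ satisfies $g(w)\asymp\|A_w\|^p$.*
- (c) *$\mathcal M$ has a multicone.*

Condition (b) does not mention Kronecker products. For instance, let $\mathcal B$ be any family, of any size, that has an invariant proper cone and satisfies $\|B_w\|\asymp\|A_w\|^p$. Then (b) holds with $g(w)=u^\top B_wv$, where $v$ and $u$ are interior points of the cone and its dual. So under the hypotheses of the theorem, no lifting of this kind can succeed where Kronecker weights fail.

To describe the size of exact weights, consider the finite matrices
$$
\big[\operatorname{sgn}(y_j^\top x_l)\big]_{j,l} \tag{2}
$$
that have no zero entry, where the $x_l$ are leading right eigenvectors and the $y_j$ are leading left eigenvectors of proximal products. Let $r(\mathcal M)$ be the supremum of their ranks.

**Theorem 9.** *Let $\mathcal M$ be irreducible and proximal, and let $p$ be odd. Then $r\le m_p\le\kappa$. If $\mathcal M$ is also invertible and strongly irreducible, then*
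$$
m_p=r\qquad\text{and}\qquad\kappa\le2^{r-1},
$$
*and if in addition $n=2$, then $m_p=r=\kappa$.*

We give some consequences before the proofs. Call $\mathcal M$ *conformal* if, in some basis, every $A_i$ is a nonnegative multiple of an orthogonal matrix. We will use the following observation:

(∗) If $\mathcal M$ has a multicone, then every product has a power with a real eigenvector.

Indeed, by the pigeonhole principle some power maps one of the cones into itself, and the Perron–Frobenius theorem for cones applies.

**Corollary 10.** *Let $n=2$ and let $p$ be odd.*

1. *An irreducible family has $m_p<\infty$ if and only if it is conformal or has a multicone.*
2. *For $m\ge2$, an irreducible invertible family has $m_p\le m$ if and only if it is conformal or $\kappa\le m$.*
3. *Let $N\ge2$. For almost every $\mathcal M\in SL(2,\mathbb R)^N$, we have $m_p<\infty$ if and only if $\mathcal M$ is uniformly hyperbolic, that is, $\gamma^{|w|}\lesssim\|A_w\|$ for some $\gamma>1$.*

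*Proof.* Suppose that $A_i=c_iO_i$ with $c_i\ge0$ and $O_i$ orthogonal. The weights $O_i$ are matched, with $u=v=(e_1\otimes e_1+e_2\otimes e_2)^{\otimes(p+1)/2}$. Hence $m_p\le2$.

Next suppose that an irreducible family is not proximal. By Lemma 4, its nonzero products are invertible and the matrices $A_w/|\det A_w|^{1/2}$ formed from them are bounded. The family is then conformal by Proposition 1(3). Theorem 8 now gives the first claim.

For the second claim, Theorem 9 leaves only the case of a proximal family that permutes finitely many lines. A power of a proximal product fixes each of these lines, so there are at most two. Taking one ray from each gives $m_p\le\kappa\le2$.

For the third claim we use two results stated in [9, Section 1 and Theorem 2.2]. First, uniformly hyperbolic families have multicones. Second, the other families form the closure of the open set of families having a product with $|\operatorname{tr}A_w|<2$. For nonempty $w$, the trace is a nonconstant analytic function of $\mathcal M$. So this open set has a dense subset on which some product is similar to a rotation by an irrational multiple of $\pi$. By (∗), the interior of $\{\kappa\le k\}$ therefore consists of uniformly hyperbolic families.

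The set $\{\kappa\le k\}$ is semialgebraic, because a planar cone is generated by two vectors. Hence its boundary is null. Reducible and conformal families also form a null set, so the first claim completes the proof. ∎

**Example 11.** The two exact examples in [1] are conformal. The numerical example [1, Example 8] is
$$
A_1=\begin{bmatrix}-0.87&-0.77\\1.17&-1.09\end{bmatrix},\qquad
A_2=\begin{bmatrix}0.14&0.40\\0.89&-0.73\end{bmatrix}.
$$
The matrix $A_1$ is similar to a multiple of a rotation by an angle $\theta$, where
$$
4\cos^2\theta=(\operatorname{tr}A_1)^2/\det A_1=9604/4623.
$$
This number is not an algebraic integer, so $\theta/\pi$ is irrational. The pair is thus irreducible, and by (∗) it has no multicone. It is not conformal, because $A_2$ is proximal. By Corollary 10 and Remark 3, $\ell_m^{(q)}<\rho_1$ for all $m$ and $q$.

**Example 12.** Let $k\ge2$ and let $A_1$ be the rotation by $\pi/k$. Let $A_2$ be the projection onto the horizontal axis along the line at angle $\pi/(2k)$. The rays at angles $j\pi/k$, $0\le j<k$, form a multicone. The product $A_1^jA_2A_1^{2k-j}$ projects onto the line at angle $j\pi/k$ along the line at angle $(j+\frac12)\pi/k$. These $k$ products give a matrix (2) with entries $1$ for $l\le j$ and $-1$ for $l>j$, which is nonsingular. Hence $m_p=k$ for every odd $p$. In particular, finite values of $m_p$ are not bounded in terms of $n$ and $N$.

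We turn to the proofs of the two theorems. Fix a proximal product $A_z$ with dominant eigenvalue $\alpha$ and leading eigenvectors $x,y$ satisfying $y^\top x=1$. Put
$$
P=xy^\top=\lim_{k\to\infty}(A_z/\alpha)^k,\qquad f(w)=y^\top A_wx .
$$
The first lemma turns comparability into an identity.

**Lemma 13.** *Let $\mathcal C$ be a real or complex family with $\|C_w\|\lesssim\|A_w\|^p$ and $u^\top C_wv\asymp\|A_w\|^p$. Then there is a matrix $\Pi\neq0$, real if $\mathcal C$ is real, such that*
$$
\Pi C_w\Pi=|f(w)|^p\,\Pi\qquad\text{for all }w. \tag{3}
$$
*If $\mathcal C=\mathcal W\otimes\mathcal M^{\otimes p}$ with $\mathcal W$ product bounded, then $\Pi$ can be taken of the form $\Pi'\otimes P^{\otimes p}$.*

*Proof.* Let $\mathcal S$ be the closure of the set of pairs $(tA_w,|t|^pC_w)$ with $t\in\mathbb R$. It is a semigroup, and its elements $(X,Y)$ satisfy $\|Y\|\lesssim\|X\|^p$ and $u^\top Yv\asymp\|X\|^p$. Hence
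$$
\mathcal T=\{Y:(P,Y)\in\mathcal S\}
$$
is a nonempty compact semigroup on which $u^\top Yv>0$. Take the compact group $G=E\mathcal TE$ of Proposition 1(3), and let $\Pi=\int_GY\,dY$ be its Haar average. Then $u^\top\Pi v>0$, $\Pi E=E\Pi=\Pi$, and $\Pi Y\Pi=\Pi$ for $Y\in G$.

For every word $w$,
$$
(P,E)(A_w,C_w)(P,E)=(f(w)P,\;EC_wE)\in\mathcal S .
$$
If $f(w)=0$, it follows that $EC_wE=0$. Otherwise $|f(w)|^{-p}EC_wE\in G$. In both cases (3) holds.

Under the last hypothesis of the lemma, $|t|^pC_w=\pm W_w\otimes(tA_w)^{\otimes p}$. So every element of $\mathcal T$ has the form $Y'\otimes P^{\otimes p}$, and the same is true of $\Pi$. ∎

The second lemma describes the *linear hull* of an orbit. We borrow this tool from Bell and Smertnig [16], who use it to extract finite automata from rational series.

**Lemma 14.** *For any real family $\mathcal D$ and vector $\xi$, there are subspaces $H_1,\dots,H_k$ that cover the orbit $\{D_w\xi\}$ and have two properties. Each $D_iH_s$ lies in some $H_t$. If finitely many subspaces cover the orbit, then each $H_s$ lies in one of them.*

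*Proof.* Finite unions of subspaces are algebraic sets, and they are closed under intersection. By the Hilbert basis theorem there is a smallest one, $H=H_1\cup\dots\cup H_k$, that contains the orbit. The preimage of $H$ under $D_i$ is another such union, so it contains $H$. Both properties follow, because a real vector space is not a finite union of proper subspaces. ∎

In particular, for a strongly irreducible family, finitely many hyperplanes cannot cover the orbit of a nonzero vector.

*Proof of Theorem 8.* Proposition 6 shows that (c) implies (a), and Proposition 7 shows that (a) implies (b).

Assume (b). By Proposition 1(4), $g$ has a real representation with $\|C_w\|\lesssim\|A_w\|^p$. A nonzero entry of (3) shows that $|f|^p$ is rational. The function $f^p$ is represented by $\mathcal M^{\otimes p}$. Taking a direct sum of representations, we can write
$$
|f(w)|^p\pm f(w)^p=\eta_\pm^\top D_w\xi .
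$$
For each $w$ one of these two numbers vanishes, so the subspaces $\eta_+^\perp$ and $\eta_-^\perp$ cover the orbit of $\xi$. Each subspace $H_s$ of Lemma 14 lies in one of them. Since $p$ is odd, $f$ does not take both signs on the set $\{w:D_w\xi\in H_s\}$.

Let $K_s$ be the closed convex conic hull of $\{A_wx:D_w\xi\in H_s\}$. If $D_iH_s\subset H_t$, then $A_iK_s\subset K_t$. Also, the functional $y^\top$ does not take both signs on any $K_s$.

Suppose that $\zeta$ and $-\zeta$ both lie in $K_s$. For each word $a$, the vectors $\pm A_a\zeta$ lie in a common $K_t$, so $y^\top A_a\zeta=0$. Irreducibility gives $\zeta=0$. Thus no $K_s$ contains a line. One of them contains $x$, and the nonzero ones form a multicone. ∎

*Proof of Theorem 9.* Let $\Lambda$ be the closure of the set of vectors $tA_bx$, where $t\in\mathbb R$ and $b$ is a word. We first check that $\Lambda$ is also the closure of the set of leading right eigenvectors.

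Let $A_c$ be proximal with leading eigenvectors $x',y'$, and choose $a$ with $y'^\top A_ax\ne0$. Then $x'$ is a limit of multiples of $A_c^kA_ax$. Conversely, if $A_bx\ne0$, choose $a$ with $y^\top A_aA_bx\ne0$. The matrices $A_b(A_z/\alpha)^kA_a$ converge to the proximal matrix $A_bxy^\top A_a$, whose leading right eigenvector is $A_bx$.

The same argument applies to left eigenvectors. Nonzero signs are locally constant, so in (2) we may let the $x_l$ range over $\Lambda$, or over the vectors $A_bx$, without changing $r$. Likewise we may let the $y_j$ range over the vectors $A_a^\top y$.

*Lower bound.* Suppose that $m_p\le m$. Proposition 7 gives a complex matched family $\mathcal W$ of size at most $m$. By Lemma 13,
$$
f(w)^p\,\Pi'W_w\Pi'=|f(w)|^p\,\Pi' .
$$
Taking a nonzero entry of $\Pi'$, we find vectors $\phi,\psi$ such that $\operatorname{sgn}f(ab)=(\phi^\top W_a)(W_b\psi)$ whenever $f(ab)\ne0$. Hence $r\le m$. Together with Proposition 6, this proves $r\le m_p\le\kappa$.

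*Upper bound.* From now on let $\mathcal M$ be invertible and strongly irreducible. We may assume $r<\infty$.

For any $y'\ne0$, the relatively open set $\Lambda\setminus y'^\perp$ is dense in $\Lambda$. To see this, fix $b$. Two hyperplanes cannot cover the orbit of $x$, so some word $a$ satisfies both $y^\top A_ax\ne0$ and $y'^\top A_bA_ax\ne0$. The vectors
$$
x^{(k)}=A_b(A_z/\alpha)^kA_ax\,/\,(y^\top A_ax)
$$
converge to $A_bx$. The sequence $y'^\top x^{(k)}$ is nonzero at $k=0$. It satisfies a linear recurrence that can be run backwards, because $A_z$ is invertible. Hence it is nonzero infinitely often, which proves the density.

By Baire's theorem there is $x_*\in\Lambda$ with $y^\top A_wx_*\ne0$ for all $w$. Put $\sigma(w)=\operatorname{sgn}(y^\top A_wx_*)$. Since $A_bx_*\in\Lambda$, the matrix $[\sigma(ab)]$ has rank at most $r$. By Proposition 1(4), $\sigma(w)=\phi^\top W_w\psi$ for a real product bounded family of size at most $r$. Then
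$$
(\phi\otimes y^{\otimes p})^\top(W_w\otimes A_w^{\otimes p})(\psi\otimes x_*^{\otimes p})=|y^\top A_wx_*|^p,
$$
and Lemma 4 gives $m_p\le r$.

*Counting cones.* Let $k$ be the number of distinct columns of $[\sigma(ab)]$ up to sign. A column is determined by its entries in a fixed set of at most $r$ rows, so $k\le2^{r-1}$. Define
$$
K_b=\{\zeta:\ \sigma(ab)\,y^\top A_a\zeta\ge0\text{ for all words }a\}.
$$
This set contains $A_bx_*$, contains no line by irreducibility, and satisfies $A_iK_b\subset K_{ib}$. Equal or opposite columns give equal or opposite cones. Hence $\kappa\le k$.

Finally let $n=2$. Represent the $k$ classes of columns by vectors $\zeta_1,\dots,\zeta_k$ of the form $\pm A_bx_*$, with increasing arguments in $[0,\pi)$. Put $\zeta_{k+1}=-\zeta_1$. For each $j\le k$, some functional $y^\top A_a$ has opposite signs at $\zeta_j$ and $\zeta_{j+1}$. It changes sign only once along the half-turn from $\zeta_1$ to $-\zeta_1$. Its signs at $\zeta_1,\dots,\zeta_k$ are therefore $\pm(1,\dots,1,-1,\dots,-1)$, with $j$ ones. These $k$ rows are independent, so $k\le r$. Thus $r=m_p\le\kappa\le r$. ∎

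## 4. The invertible case

Proximality cannot be dropped from Theorem 8: a single irrational rotation has exact weights but no multicone. For invertible families, orthogonal factors are the only further source of exactness.

**Theorem 15.** *Let $\mathcal M$ be irreducible and invertible.*

1. *We have $m_1<\infty$ if and only if $\mathcal O\otimes\mathcal M$ has a multicone for some orthogonal family $\mathcal O$.*
2. *If $\mathcal M$ is strongly irreducible, then $m_1<\infty$ if and only if, in some basis,*
$$
A_i=O_i\otimes B_i\qquad(i=1,\dots,N),
$$
*where $\mathcal O$ is orthogonal and $\mathcal B$ has a multicone.*

By Remark 2, the first statement characterizes exactness for every invertible family and every positive integer $p$. By the second, a strongly irreducible invertible family in prime dimension has $m_1<\infty$ exactly when it is conformal or has a multicone.

The proof uses the minimal rank technique for matrix semigroups [17]. Its first step belongs to the theory of semigroups with constant spectral radius [18, 19], and its last step adapts Clifford's argument [20]. We include the details.

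*Proof.* Sufficiency in the first statement is part of Proposition 6. For sufficiency in the second, let the cones $K_s$ form a multicone for $\mathcal B$. Then the cones $(\sum_je_j\otimes e_j)\otimes K_s$ form a multicone for $\mathcal O\otimes\mathcal O\otimes\mathcal B=\mathcal O\otimes\mathcal M$.

Now let $m_1<\infty$. By Proposition 7 there is a real, irreducible, product bounded family $\mathcal W$, of size $m$ say, such that
$$
g(w)=u^\top(W_w\otimes A_w)v\asymp\|A_w\| .
$$

*Step 1: orthogonal matrices from the weights.* No $A_w$ vanishes, so $\|W_w\|\asymp1$. The closure $\mathcal T$ of $\{W_w\}$ is thus a compact semigroup that does not contain $0$. Take $E$ as in Proposition 1(3), and let $d\ge1$ be its rank. Every element of $E\mathcal TE$ has rank $d$, so every element of $\mathcal T$ has rank at least $d$. Give the range of $E$ a Euclidean norm $|\cdot|$ that is invariant under $E\mathcal TE$.

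We claim that the nonzero eigenvalues of each $W_w$ have modulus one. Write $W_w=S\oplus S'$ with $S$ invertible and $S'$ nilpotent. For words $a,b$ and a vector $\psi$ in the range of $E$, consider
$$
|EW_a(S^k\oplus0)W_b\psi|^2-|\psi|^2,\qquad k\in\mathbb Z .
$$
This is an exponential polynomial in $k$. It vanishes for $k\ge m$, where $S^k\oplus0=W_w^k$, and hence for all $k$. By irreducibility, the vectors $W_b\psi$ span $\mathbb R^m$ and the maps $EW_a$ have no common kernel. So $\{S^k\}_{k\in\mathbb Z}$ is bounded, which proves the claim.

Choose $W_w$ so close to $E$ that $m-d$ of its eigenvalues have modulus less than one. These eigenvalues vanish, so $W_z$ has rank $d$ for $z=w^m$. The powers of $S$ accumulate at the identity, so the rank-$d$ projection $I\oplus0$ lies in $\mathcal T$. From now on let $E$ denote this projection, and let $U$ be its range. Then $W_z=EW_zE$.

All elements of $E\mathcal TE$ have rank $d$, so they form a compact group of maps of $U$. Identify $U$ with $\mathbb R^d$ so that this group is orthogonal, and put
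$$
O(w)=EW_w|_U,\qquad C(w)=O(w)\otimes A_w .
$$
Let $\Gamma$ be the semigroup of words of the form $zwz$. The map $C$ need not be multiplicative on all words. However, $W_z=EW_zE$ shows that it is multiplicative on $\Gamma$, and that
$$
C(zwz)=C(z)C(w)C(z). \tag{4}
$$
For the same reason there are vectors $u',v'$ such that
$$
u'^\top C(\gamma)v'=g(\gamma)\asymp\|C(\gamma)\|\qquad(\gamma\in\Gamma). \tag{5}
$$

*Step 2: a subspace on which a limit has rank at most one.* Let $\mathcal S$ be the closure of $\{tC(\gamma):t\ge0,\ \gamma\in\Gamma\}$. Let $F$ be a nonzero element of least rank in this semigroup, and let $R$ be its range. For $Y\in\mathcal S$, the map $FY|_R:R\to R$ is zero or invertible, because $FYF\in\mathcal S$.

Not all of these maps vanish. Indeed, $F=O\otimes X$ with $O$ orthogonal and $X\neq0$, and irreducibility gives a word $w$ with $XA_zA_wA_zX\ne0$.

The maps $FY|_R$ with determinant $\pm1$ therefore form a nonempty semigroup. It is bounded: otherwise a normalized limit would be a nonzero singular map $H$ of $R$, and $HF\in\mathcal S$ would be nonzero and of smaller rank than $F$. Its closure is thus a compact group $G$. Put
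$$
\xi=\int_GHFv'\,dH .
$$
Each $HF$ is a nonzero element of $\mathcal S$, so (5) gives $u'^\top\xi>0$. Since $G$ fixes $\xi$, we have $FY\xi\in\mathbb R\xi$ for all $Y\in\mathcal S$. Hence the nonzero subspace
$$
V=\operatorname{span}\{C(\gamma)\xi:\gamma\in\Gamma\}
$$
satisfies $FV\subset\mathbb R\xi$.

*Step 3: a proximal family with the same growth.* The subspace $V$ is invariant under the matrices $C(\gamma)$, $\gamma\in\Gamma$, and their inverses. By (4), it is invariant under $C(z)=C(zzz)C(zz)^{-1}$, and then under every $C(w)$. In particular it is invariant under $\mathcal O\otimes\mathcal M$, where $O_i=O(i)$. Let $L\subset V$ be a minimal nonzero invariant subspace of this family. The restriction $\mathcal B$ of $\mathcal O\otimes\mathcal M$ to $L$ is irreducible and invertible.

Regard the elements of $\mathbb R^d\otimes\mathbb R^n$ as $n\times d$ matrices with the Frobenius norm, so that $B_iZ=A_iZO_i^\top$. Orthogonality gives
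$$
\|B_wZ\|_{\mathrm F}=\|A_wZ\|_{\mathrm F}=\|C(w)Z\|_{\mathrm F}\qquad(Z\in L). \tag{6}
$$
The columns of the elements of $L$ span a nonzero $\mathcal M$-invariant subspace, which must be $\mathbb R^n$. So (6) yields $\|B_w\|\asymp\|A_w\|=\|C(w)\|$.

Write $F=\lim t_kC(\gamma_k)$. By this norm comparison, a subsequence of $t_kB_{\gamma_k}$ has a nonzero limit. By (6) the limit has the same kernel as $F|_L$, so it has rank one. Lemma 4 shows that $\mathcal B$ is proximal.

The rational function $g$ satisfies $g(w)\asymp\|B_w\|$. By Theorem 8, $\mathcal B$ has a multicone. This is also a multicone for $\mathcal O\otimes\mathcal M$, and the first statement is proved.

*Step 4: factorization.* Define $\Phi:\mathbb R^d\otimes L\to\mathbb R^n$ by $\Phi(\psi\otimes Z)=Z\psi$. This map is onto and satisfies $\Phi(O_i\otimes B_i)=A_i\Phi$. Let $\mathfrak A$ be the algebra of linear maps $X$ of $L$ for which $I\otimes X$ leaves $\ker\Phi$ invariant. It is invariant under conjugation by the group $\mathcal G$ generated by $\mathcal B$.

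The algebra $\mathfrak A$ contains a rank-one projection. Indeed, if $B_c$ is proximal, its normalized powers converge to a rank-one projection $P$, while a subsequence of the powers of $O_c$ converges to $I$. Hence $P\in\mathfrak A$.

Take a minimal nonzero $\mathfrak A$-invariant subspace of $L$. Its translates under $\mathcal G$ are also minimal invariant subspaces, and they span $L$. So $L=L_1\oplus\dots\oplus L_k$ for some of these translates. A rank-one element of $\mathfrak A$ preserves every summand, so it vanishes on all but one, which contains its range. Number the summands so that $L_1$ contains the range of $P$.

For $B\in\mathcal G$, the range of $BPB^{-1}$ lies both in $BL_1$ and in some $L_j$. By minimality $BL_1=L_j$. Thus $\mathcal G$ permutes the summands transitively, and each $L_j$ contains the range of a rank-one projection $P_j\in\mathfrak A$ that vanishes on the other summands.

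Since $\mathfrak A$ acts irreducibly on $L_j$, the set $\mathfrak AP_j\mathfrak A$ contains every rank-one map of $L_j$, extended by zero. So $\mathfrak A$ contains all block diagonal maps. It follows that $\ker\Phi=\bigoplus_jU_j\otimes L_j$ for some subspaces $U_j\subset\mathbb R^d$, and hence
$$
\mathbb R^n=\bigoplus_{j=1}^k\Phi(\mathbb R^d\otimes L_j).
$$
The group generated by $\mathcal M$ permutes these summands transitively, so they are all nonzero. If $\mathcal M$ is strongly irreducible, then $k=1$. In that case $U_1$ and $U_1^\perp$ are invariant under $\mathcal O$, and $\Phi$ restricts to a similarity between $\{O_i|_{U_1^\perp}\otimes B_i\}$ and $\mathcal M$. ∎

## 5. The Markovian case

Now let the switching follow a Markov chain with transition matrix $Q=[q_{ij}]$. The paper [1] defines a Markovian radius $\rho_1(\mathcal M,Q)$ and lower bounds $\ell_m(\mathcal M,Q)$, which use one weight for each transition. By [1, Proposition 17 and the proof of Theorem 14], these equal $\rho_1(\bar{\mathcal M})$ and $\ell_m(\bar{\mathcal M})$, where
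$$
\bar{\mathcal M}=\{N^2q_{ij}\,A_i\otimes e_je_i^\top\}_{i,j=1}^N .
$$
This family is singular for $N\ge2$, but Theorem 8 does not require invertibility.

**Theorem 16.** *Suppose that $\bar{\mathcal M}$ is irreducible.*

1. *For each $m$, whether $\ell_m(\mathcal M,Q)=\rho_1(\mathcal M,Q)$ depends on $Q$ only through the positions of its nonzero entries.*
2. *Suppose that $\bar{\mathcal M}$ is also proximal. Then equality holds for some $m$ if and only if there are nonempty finite collections $\mathcal K_1,\dots,\mathcal K_N$ of cones in $\mathbb R^n$ with the following property. Whenever $q_{ij}>0$, the matrix $A_i$ maps each cone of $\mathcal K_i$ into a cone of $\mathcal K_j$ or into its negative.*

*Proof.* Condition (1) is unchanged when each member of the family is multiplied by its own positive constant. The first claim therefore follows from Proposition 7.

For the second claim we apply Theorem 8. Given the collections $\mathcal K_i$, the cones $K\otimes e_i$ with $K\in\mathcal K_i$ form a multicone for $\bar{\mathcal M}$.

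Conversely, given a multicone $\{K_s\}$ for $\bar{\mathcal M}$, let $\mathcal K_i$ consist of the nonzero sets of the form $\{\zeta:\zeta\otimes e_i\in K_s\}$. The required inclusions are inherited, provided that no $\mathcal K_j$ is empty. By irreducibility, the images of a nonzero vector of $K_1$ under nonempty products span the whole space. Each image lies in some $\pm K_s$ and in some $\mathbb R^n\otimes e_j$. Hence every $\mathcal K_j$ is nonempty. ∎

**Example 17.** In [1, Example 16], all $q_{ij}$ are positive and
$$
A_1=\begin{bmatrix}0.77&0.80\\-0.60&0.87\end{bmatrix},\qquad
A_2=\begin{bmatrix}-0.77&0.83\\-0.70&-0.70\end{bmatrix}.
$$
Here $(\operatorname{tr}A_1)^2/\det A_1=26896/11499$. As in Example 11, no power of $A_1$ has a real eigenvector, and $\mathcal M$ is irreducible. The two matrices have positive determinants and do not commute, so $\mathcal M$ is not conformal. By the proof of Corollary 10 it is proximal, and hence so is $\bar{\mathcal M}$.

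The algebra generated by $\bar{\mathcal M}$ contains $A_i^{-1}\otimes e_ie_i^\top$, and therefore every $I\otimes e_je_i^\top$. Its invariant subspaces thus have the form $V\otimes\mathbb R^2$ with $V$ invariant under $\mathcal M$, so $\bar{\mathcal M}$ is irreducible.

Since $q_{11}>0$, a collection $\mathcal K_1$ as in Theorem 16 would be a multicone for $\{A_1\}$, contrary to (∗). Therefore $\ell_m(\mathcal M,Q)<\rho_1(\mathcal M,Q)$ for every $m$.

## 6. Conclusion

We have determined when Kronecker-weighted lower bounds equal the $p$-radius, for all invertible families and for all irreducible proximal families. For irreducible families that are proximal, with $p$ odd, the condition is the existence of a multicone. For those that are invertible, with $p=1$, it is the existence of a multicone after Kronecker multiplication by orthogonal matrices. For strongly irreducible families with both properties and odd $p$, we have also found the least size of exact weights.

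Irreducible families in dimension $n\ge3$ that are neither invertible nor proximal are not covered by this classification. For them we have only the criterion of Proposition 7.
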